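# Differentially Private Count Sequences That Preserve the Error of Every Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract** A histogram can be published under differential privacy (DP) by perturbing the counts and then choosing the bins, or by choosing the bins privately first. The former order is more convenient, because one release serves every number of bins and every error measure. This paper asks whether that convenience must cost accuracy.

We propose *ChartFirst*, an ε-DP mechanism (0 < ε ≤ 1) that replaces $n$ counts of any size by $n$ non-negative integers, in time polynomial in $n$ and $1/ε$. With high probability, simultaneously for every $k$, every $k$-bin histogram and every symmetric norm, the replacement changes the histogram's error by $O(φ(k)\log^{3.5}(n/ε)/ε)$. Here $φ(k)$ is the norm of a vector with $k$ ones. For $3\le k\le n/4$, this is within a polylogarithmic factor of the worst-case excess error of the best ε-DP mechanism designed for a single $k$ and a single norm. The noise must depend on the data. For $ε\le1/2$ and $3k\mid n$, every post-processing of data-independent additive noise has worst-case excess absolute error $Ω(\sqrt{nk}/ε)$, and this is tight for fixed ε.

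**Keywords** Differential privacy · Histogram · Synthetic data · Symmetric norm

## 1 Introduction

An organization that publishes sensitive counts rarely knows how they will be summarized. One analyst wants ten bins and least squares. Another wants a hundred bins and medians, and a third cares only about the worst-fitted counts. Answering each of them separately soon exhausts the privacy budget.

Xu et al. [27] identify two ways to build a private histogram. *StructureFirst* spends part of the budget on selecting bins, for a bin number and an error measure fixed in advance. *NoiseFirst* publishes counts with the Laplace Mechanism (LM) [6], and then runs an ordinary histogram algorithm on them. NoiseFirst serves all three analysts at once. Under squared error it also benefits from cancellation, since the difference between the squared errors of two histograms is affine in the data. Other error measures lack this property.

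*Example 1* Let $3n/5$ counts equal 0 and the other $2n/5$ equal $n$, and ask for one bin minimizing the sum of absolute errors (SAE). The best height is the median, 0. After adding Laplace noise of scale $1/ε$, the median tends, as $n$ grows, to the $5/6$-quantile of the noise, which is $(\ln3)/ε$. Each unit of height costs $n/5$. The median version of NoiseFirst therefore exceeds the optimal SAE by about $0.22\,n/ε$.

This raises a question. *Can the counts be perturbed first, once, so that histograms built afterwards are nearly as good as those of a mechanism that knew the bin number and the error measure?*

We show that they can, for every error measure that is a symmetric norm of the residuals. Our mechanism, ChartFirst, treats the bar chart of the data as a set of unit cells in the plane. It publishes another bar chart that has almost the same area inside every axis-parallel rectangle. A majorization argument then shows that, although all $n$ counts are perturbed, the error of a $k$-bin histogram changes as if only $k\cdot\mathrm{polylog}(n/ε)$ of them had been.

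We also show that no data-independent additive noise achieves this, however it is correlated and post-processed. Table 1 compares the results for SAE.

**Table 1** Worst-case expected excess SAE with $k$ bins, for fixed $ε\le1/2$

| Mechanism | Excess SAE | Source |
|---|---|---|
| Median-NoiseFirst [27] | $Ω(n)$, for $k=1$ | Example 1 |
| Best use of data-independent additive noise | $Θ(\sqrt{nk})$, if $3k$ divides $n$ | Theorems 5, 6 |
| ChartFirst, all $k$ at once | $O(k\log^{3.5}n)$ | Corollary 1 |
| Any ε-DP mechanism, one $k$ | $Ω(k\log(n/k))$, if $3\le k\le n/4$ | Theorem 3 |

Section 2 fixes notation, and Section 3 presents ChartFirst. Section 4 proves lower bounds for arbitrary mechanisms, and Section 5 treats data-independent noise. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Histogram Construction

A *count sequence* is a vector $x\in\mathbb N^n$, where $\mathbb N=\{0,1,\dots\}$ and $n\ge2$. A *$k$-bin histogram* is a vector $h\in\mathbb R^n$ that is constant on each part of a partition of $[n]$ into at most $k$ intervals.

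A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $φ(j)$ be the norm of a vector with $\min(j,n)$ ones and zeros elsewhere. We normalize so that $φ(1)=1$. The *error* of $h$ is $\|x-h\|$. Its *excess error* is this quantity minus the least error of any $k$-bin histogram. The $\ell_1$ error is the SAE, and the $\ell_2$ error is the square root of the sum of squared errors. Both can be minimized by dynamic programming [14, 27].

Let $S_j(r)$ be the sum of the $j$ largest of the numbers $|r_i|$. Then

$$S_j(r)=\min_{t\ge0}\Big(jt+\sum_i(|r_i|-t)_+\Big).\tag{1}$$

Ky Fan's dominance theorem [3, Ch. IV] states that if $S_j(r)\le S_j(r')$ for all $j$, then $\|r\|\le\|r'\|$ in every symmetric norm. In particular, symmetric norms are monotone in the $|r_i|$, and $φ(j)/j$ is non-increasing.

The *chart* of $x$ is the set of integer cells $(i,t)$ with $1\le t\le x_i$. A *rectangle* is a set $Q=I\times J$, where $I\subseteq[n]$ is an interval and $J$ is a possibly infinite interval of positive integers. We write $N_x(Q)$ for the number of cells of the chart in $Q$.

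### 2.2 Differential Privacy

Count sequences $x,x'$ are *neighbors* if $\|x-x'\|_1=1$. A mechanism $M$ is $(ε,δ)$-DP if

$$\Pr(M(x)\in E)\le e^ε\Pr(M(x')\in E)+δ$$

for all neighbors and all events $E$. It is ε-DP if $δ=0$. For sequences at distance $s$, the inequality holds with parameters $sε$ and $δ(e^{sε}-1)/(e^ε-1)$. This is called group privacy.

If a vector query changes by at most $Δ$ in $\ell_1$ between neighbors, adding independent Laplace noise of scale $Δ/ε$ is ε-DP [6]. We write $\mathrm{Geo}(ε)$ for the distribution on $\mathbb Z$ proportional to $e^{-ε|z|}$. Adding it independently to each count is also ε-DP [10]. Budgets add under adaptive composition.

Throughout, $0<ε\le1$, and the constants in $O(\cdot)$ are absolute unless ε is said to be fixed. We ignore the precision of real arithmetic. Table 2 lists the parameters of Section 3. They satisfy $L\ge6$, $L=Θ(\log(n/ε))$ and $w=O(L/ε)$.

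**Table 2** Parameters of ChartFirst

| Symbol | Value | Role |
|---|---|---|
| $w$ | $\lceil8\ln(2n)/ε\rceil$ | window radius |
| $L$ | $\lceil\log_2(2nw)\rceil$ | depth of the grid |
| $β$ | $2(L+1)^2/ε$ | Laplace scale |
| $α$ | $13L^{3/2}β$ | tolerance for a rectangle |
| $m$ | $\lceil L^{5/2}\rceil$ | effective number of perturbed counts per bin |

## 3 ChartFirst

The counts are unbounded, so the chart does not fit in a grid known in advance. ChartFirst begins by computing noisy counts $\hat x_i\in\mathbb N$, which locate the top of each bar in a *window*

$$V_i=\{a_i,\dots,b_i\},\qquad a_i=\max(0,\hat x_i-w),\quad b_i=\hat x_i+w.$$

Let $T=\bigcup_i\{a_i+1,\dots,b_i\}$, so that $|T|\le2nw$. The *grid* is $[n]\times T$, with rows in increasing order, padded with empty cells to size $2^L\times2^L$. For $v\in\mathbb N$, let $χ_i(v)$ be the indicator vector of the grid cells

$$\{(i,t):a_i<t\le\min(v,b_i)\}.$$

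Put $χ(x)=\sum_iχ_i(x_i)$. For a vector $z$ on the grid, $z(Q)$ denotes its sum over $Q$.

A *box* is a product of two dyadic intervals of the grid. Let $B$ be the matrix that maps $z$ to its sums over all boxes. The boxes form $(L+1)^2$ partitions of the grid, one for each pair of side lengths. The grid has at most $2^{4L}$ rectangles, and each is a disjoint union of at most $4L^2$ boxes. Fix one such union for each grid rectangle $Q$, and let $d_Q$ be its indicator vector. Then

$$z(Q)=\langle d_Q,Bz\rangle,\qquad\|d_Q\|_2\le2L.\tag{2}$$

A *fractional sequence* $μ$ assigns a probability distribution $μ_i$ on $V_i$ to each $i$. With $ψ_i(v)=\exp(ε|v-\hat x_i|/32)$, define

$$χ(μ)=\sum_{i,v}μ_i(v)χ_i(v),\qquad Ψ(μ)=\sum_{i,v}μ_i(v)ψ_i(v).$$

A count sequence that lies in the windows is identified with the corresponding point masses.

**Algorithm 1** ChartFirst (count sequence $x$, privacy parameter ε)

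1. Set $\hat x_i=\max(0,x_i+Z_i)$, with independent $Z_i\sim\mathrm{Geo}(ε/2)$. Build the windows and the grid.
2. Set $\tilde z=Bχ(x)+η$, where $η$ has independent Laplace entries of scale $β$.
3. By linear programming, minimize $Ψ(μ)$ subject to $|χ(μ)(Q)-\langle d_Q,\tilde z\rangle|\le α$ for every grid rectangle $Q$. If this is infeasible, return $y=\hat x$.
4. Round $μ$ to a count sequence $y$ by Lemma 2, and return $y$.

The algorithm receives no bin number, no norm and no upper bound on the counts.

### 3.1 Correctness

**Theorem 1** *Algorithm 1 is ε-DP and runs in time polynomial in $n$ and $1/ε$.*

*Proof* Line 1 is $(ε/2)$-DP. Fix its output. Changing one count by 1 changes at most one entry of $χ(x)$, whether or not the count lies in its window. Hence $Bχ(x)$ has sensitivity at most $(L+1)^2$, and Line 2 is $(ε/2)$-DP. Lines 3 and 4 do not read $x$.

Since $2^L\le4nw$, the grid and the linear program have polynomial size. The rounding takes polynomial time by Lemma 2. □

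### 3.2 Accuracy Analysis

We first check that the true sequence is a good solution of the linear program.

**Lemma 1** *With probability at least $1-3/(4n^2)$, we have $x_i\in V_i$ for all $i$, $Ψ(x)=O(n)$, and $|\langle d_Q,η\rangle|\le α$ for all grid rectangles $Q$.*

*Proof* We use three events, each failing with probability at most $1/(4n^2)$.

First, $|\hat x_i-x_i|\le|Z_i|$ and $\Pr(|Z_i|>w)\le e^{-εw/2}\le(2n)^{-4}$. A union bound places every $x_i$ in its window.

Second, the variables $e^{ε|Z_i|/32}$ are independent, and their fourth moments are bounded by an absolute constant. Their sum has mean $O(n)$ and central fourth moment $O(n^2)$. By Markov's inequality it exceeds a sufficiently large constant times $n$ with probability at most $1/(4n^2)$. This sum bounds $Ψ(x)$.

Third, a Laplace variable of scale $β$ has moment generating function $(1-θ^2β^2)^{-1}\le e^{2θ^2β^2}$ when $θ^2β^2\le1/2$. Taking $θ=13/(16β\sqrt L)$ gives

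$$\Pr(|\langle d_Q,η\rangle|>α)\le2e^{-θα+8L^2θ^2β^2}=2e^{-169L/32}\le2\cdot2^{-7L}.$$

A union bound over the grid rectangles finishes the proof. □

Rounding the $μ_i$ independently could change a rectangle by about $\sqrt n$. We use instead the Gram–Schmidt walk of Bansal et al. [1, Theorem 1.3]. Given vectors $g_1,\dots,g_r$ of Euclidean norm at most 1, it samples signs $ξ_j$ in polynomial time such that, for every vector $θ$,

$$\mathbb E\exp\Big\langle θ,\sum_jξ_jg_j\Big\rangle\le\exp(20\|θ\|_2^2).\tag{3}$$

We apply it one binary digit at a time, following [18].

**Lemma 2** *Any fractional sequence $μ$ can be rounded in polynomial time to a sequence $y$ with $y_i\in V_i$ for all $i$. With probability at least $1-1/(4n^2)$, the result satisfies $Ψ(y)\le Ψ(μ)+O(n)$ and, for all grid rectangles $Q$,*

$$|χ(y)(Q)-χ(μ)(Q)|=O(wL^{5/2}).$$

*Proof* Round each $μ_i(v)$ down to a multiple of $2^{-2L}$, and move the removed mass to $\hat x_i$. This does not increase $Ψ$. It changes each rectangle sum by at most $n(2w+1)\cdot2w\cdot2^{-2L}\le1$.

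Now perform rounds $p=2L,\dots,1$. At the start of round $p$, all masses are multiples of $2^{-p}$. Each $μ_i$ has total mass 1, so an even number of its masses are odd multiples. Pair up the corresponding values. To a pair $v,v'\in V_i$ associate the vector

$$g=\left(\frac{B(χ_i(v)-χ_i(v'))}{2w(L+1)},\ \frac{ψ_i(v)-ψ_i(v')}{2n^{1/4}}\right).$$

We have $\|χ_i(v)-χ_i(v')\|_1\le2w$, and the boxes form $(L+1)^2$ partitions. So the first part of $g$ has Euclidean norm at most 1. So does the second, because $1\le ψ_i\le2n^{1/4}$ on $V_i$.

Run the walk on the vectors $g/\sqrt2$ of all pairs. For sign $+1$, move mass $2^{-p}$ from $v'$ to $v$, and for sign $-1$ do the reverse. All masses stay non-negative and become multiples of $2^{-(p-1)}$. After round 1, each $μ_i$ is a point mass, which defines $y_i$.

Let $G_p$ be the signed sum of the vectors $g$ in round $p$, and let $G=\sum_p2^{-p}G_p$. Applying (3) to each round, conditionally on the preceding ones, gives

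$$\mathbb Ee^{\langle θ,G\rangle}\le\exp\Big(40\|θ\|_2^2\sum_p4^{-p}\Big)\le e^{14\|θ\|_2^2}.$$

Hence $\Pr(|\langle θ,G\rangle|>t\|θ\|_2)\le2e^{-t^2/56}$.

Take $θ=(d_Q,0)$ and $t=17\sqrt L$. By (2), except with probability $2\cdot2^{-3L}$, the rounds change every rectangle sum by at most $2w(L+1)\cdot2L\cdot17\sqrt L$. Next take $θ=(0,1)$ and $t=17\sqrt{\log_2(2n)}$. Except with probability $2(2n)^{-7}$, the rounds change $Ψ$ by at most $2n^{1/4}t=O(n)$. The two failure probabilities sum to less than $1/(4n^2)$. □

The next lemma passes from rectangles to histogram errors. It is deterministic, and it is the reason one release suffices for all norms.

**Lemma 3** *Suppose that $x,y\in\mathbb N^n$ satisfy $\|x-y\|_\infty\le W$, and $|N_x(Q)-N_y(Q)|\le mW/2$ for every rectangle $Q$. Then, for every $k$-bin histogram $h$ and every symmetric norm,*

$$\big|\,\|x-h\|-\|y-h\|\,\big|\le Wφ(km).$$

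*Proof* For an interval $I$ and real $θ$, let

$$f_I^+(θ)=\sum_{i\in I}\big((x_i-θ)_+-(y_i-θ)_+\big),\qquad f_I^-(θ)=\sum_{i\in I}\big((θ-x_i)_+-(θ-y_i)_+\big).$$

At an integer $θ\ge0$,

$$f_I^+(θ)=(N_x-N_y)(I\times(θ,\infty)),\qquad f_I^-(θ)=(N_y-N_x)(I\times[1,θ]).$$

Both functions are linear between consecutive integers and constant for $θ\le0$. So $|f_I^\pm|\le mW/2$ everywhere.

Put $r=x-h$ and $r'=y-h$, and let $t\ge0$. On a bin $I$ of height $c$,

$$\sum_{i\in I}\big((|r_i|-t)_+-(|r'_i|-t)_+\big)=f_I^+(c+t)+f_I^-(c-t)\le mW.$$

Summing over the bins and using (1) gives $S_j(r)\le S_j(r')+kmW$. The bound on $\|x-y\|_\infty$ gives $S_j(r)\le S_j(r')+jW$. Therefore

$$S_j(r)\le S_j(r')+W\min(j,km)\qquad\text{for all }j.$$

The right side equals $S_j(r'')$, where $r''$ is obtained from $|r'|$ by adding $W$ to its $\min(km,n)$ largest entries. By Ky Fan's theorem and the triangle inequality,

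$$\|r\|\le\|r''\|\le\|r'\|+Wφ(km).$$

Exchanging $x$ and $y$ completes the proof. □

Define the *distortion* of a release $y$ by

$$D(x,y)=\sup\frac{\big|\,\|x-h\|-\|y-h\|\,\big|}{φ(km)},$$

where the supremum ranges over all symmetric norms, all $k$ and all $k$-bin histograms $h$. The three lemmas give our main result.

**Theorem 2** *For every $x\in\mathbb N^n$, with probability at least $1-n^{-2}$, the output $y$ of Algorithm 1 satisfies all of the following.*

*(a) $|N_x(Q)-N_y(Q)|=O(L^{7/2}/ε)$ for every rectangle $Q$.*

*(b) $\|x-y\|=O(\|λ\|)$ in every symmetric norm, where $λ_j=\ln(en/j)/ε$ for $j\in[n]$.*

*(c) $D(x,y)=O(L/ε)$.*

*Moreover, $\mathbb E\,D(x,y)^2=O(L^2/ε^2)$.*

*Proof* On the event of Lemma 1, $x$ is feasible in Line 3. The minimizer $μ$ then satisfies $Ψ(μ)\le Ψ(x)=O(n)$, and $|χ(μ)(Q)-χ(x)(Q)|\le2α$ for all grid rectangles. Assume also the event of Lemma 2.

Both $x_i$ and $y_i$ lie in $V_i$, so the two charts differ only in cells $(i,t)$ with $a_i<t\le b_i$. Hence

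$$(N_x-N_y)(I\times J)=(χ(x)-χ(y))(I\times(J\cap T)).$$

The set on the right is a grid rectangle or is empty. So the difference is at most $2α+O(wL^{5/2})=O(L^{7/2}/ε)$ in absolute value, which proves (a).

We have $Ψ(y)\le Cn$ for a constant $C$. The $j$-th largest of the numbers $|y_i-\hat x_i|$ is therefore at most $(32/ε)\ln(Cn/j)=O(λ_j)$. The same holds for $|x_i-\hat x_i|$. Monotonicity and the triangle inequality give (b).

By (a) and $\|x-y\|_\infty\le2w$, Lemma 3 applies with $W=O(L/ε)$. This proves (c).

For the last claim, note that $|y_i-\hat x_i|\le w$ always holds. Thus

$$D\le\|x-y\|_1\le2nw+R,\qquad R=\sum_i(|Z_i|-w)_+.$$

The geometric tail gives $\mathbb ER^2\le n^2(2n)^{-4}\,O(ε^{-2})$. The failure event therefore contributes at most $8w^2+2\,\mathbb ER^2=O(L^2/ε^2)$ to $\mathbb ED^2$. □

**Corollary 1** *On the event of Theorem 2, for every $k$ and every symmetric norm, a $k$-bin histogram that is optimal for $y$ has excess error on $x$ at most*

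$$O\big(φ(km)L/ε\big)\le O\big(φ(k)L^{7/2}/ε\big).$$

*For each $k$ and each norm, the same bound holds in expectation. For $\ell_p$ it is $O(k^{1/p}L^{1+5/(2p)}/ε)$.*

*Proof* Let $\hat h$ be optimal for $y$, and let $h$ be any $k$-bin histogram. Then

$$\|x-\hat h\|\le\|y-\hat h\|+Dφ(km)\le\|y-h\|+Dφ(km)\le\|x-h\|+2Dφ(km).$$

Finally, $φ(km)\le mφ(k)$ in general, and $φ(km)\le(km)^{1/p}$ for $\ell_p$. □

The same proof applies to any subfamily of $k$-bin histograms, such as monotone ones or those with a minimum bin width. On the event of Theorem 2, the analyst may choose the family and the norm after seeing $y$.

### 3.3 Answering Range Queries

The sequence $y$ also answers both short and long range queries. By (b), $\|x-y\|_2^2=O(n/ε^2)$. Unit-length queries thus have average squared error $O(1/ε^2)$, the same order as under LM. By (a) with $J=[1,\infty)$, every range count has error $O(L^{7/2}/ε)$, which is a polylogarithmic factor above the dedicated methods [12, 26].

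Taking $J=\{t\}$ in (a) shows that, in every range, the number of counts that are at least $t$ is preserved to the same accuracy. All range medians and quantiles therefore have rank error $O(L^{7/2}/ε)$.

## 4 Lower Bounds for Arbitrary Mechanisms

Knowing $k$ and the norm in advance improves Corollary 1 by at most a polylogarithmic factor. The proof is a packing argument of the standard kind [11].

**Theorem 3** *Let $3\le k\le n/4$, and fix a symmetric norm. Every ε-DP mechanism that outputs a $k$-bin histogram has, on some input, expected excess error at least $φ(k)\ln(n/k)/(64ε)$.*

*Proof* Let $r=\lfloor(k-1)/2\rfloor$, $b=\lfloor n/r\rfloor$ and $s=\lfloor\ln(b/2)/ε\rfloor$. Then $k/4\le r\le k/2$ and $b/2\ge n/k-1/2\ge3.5$. It follows that $s\ge\ln(n/k)/(4ε)$.

Take $r$ disjoint intervals of length $b$. In each, independently, give one uniformly random position the count $s$. All other counts are zero. This sequence $x$ is itself a $k$-bin histogram, so the excess error of the output $h$ is $\|x-h\|$.

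Call an interval *found* if its chosen position is the unique maximum of $h$ on it. Fix the other intervals, and compare with the input in which this interval is entirely zero. By group privacy, the interval is found with probability at most $e^{εs}/b\le1/2$.

An interval that is not found contains a residual of magnitude at least $s/2$. If $R$ intervals are not found, then

$$\|x-h\|\ge\frac s2φ(R)\ge\frac s2\cdot\frac Rk\,φ(k).$$

Since $\mathbb ER\ge r/2\ge k/8$, the claim follows. □

The factor $m$ in the distortion cannot be removed altogether, because preserving histogram errors is at least as hard as two-dimensional range counting. After the reduction, we use the factorization method of [8, 20].

**Theorem 4** *Let $n\ge4$. Suppose that an ε-DP mechanism outputs $y\in\mathbb R^n$ such that, for all $x\in\mathbb N^n$,*

$$\mathbb E\sup_h\big(\|x-h\|_1-\|y-h\|_1\big)^2\le ρ^2,$$

*where $h$ ranges over 2-bin histograms. Then $ρ=Ω(\log^2n/ε)$.*

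*Proof* Let $q=\lfloor\sqrt n\rfloor$. Encode a table $u\in\{0,\dots,K\}^{q\times q}$ by $x_{(a-1)q+b}=(b-1)K+u_{ab}$, with the remaining counts zero. Let $A$ be the matrix with $(Au)_{ab}=\sum_{a'\le a,\,b'\le b}u_{a'b'}$. If $h$ equals $bK$ on the first $aq$ positions and zero elsewhere, then

$$\|x-h\|_1-\|x\|_1=aq\cdot bK-2\sum_{i\le aq}\min(x_i,bK)=\text{const}-2(Au)_{ab},$$

where the constant does not depend on $u$. Substituting $y$ for $x$ gives an estimate of $Au$. Since $A$ is invertible, we may write it as $A\hat u$. Then $\hat u$ is ε-DP in $u$, and $\mathbb E\|A(\hat u-u)\|_2^2\le q^2ρ^2$. In particular, the bias $f(u)=\mathbb E\hat u-u$ is bounded independently of $u$ and $K$.

Let $e_i$ be a coordinate vector. The likelihood ratio between inputs $u+e_i$ and $u$ is within $κ=e^ε-1$ of 1. Compare the means of $\langle θ,\hat u-u\rangle$ under these two inputs. For every vector $θ$,

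$$θ_i+\langle θ,f(u+e_i)-f(u)\rangle\le κ\big(\mathbb E_u\langle θ,\hat u-u\rangle^2\big)^{1/2}.$$

Average over $u$ uniform in $\{0,\dots,K-1\}^{q\times q}$. The bias term telescopes, and tends to zero as $K\to\infty$. The averaged matrices $\mathbb E(\hat u-u)(\hat u-u)^{\mathsf T}$ are bounded, so they have a limit point $Σ$. It satisfies

$$θ_i\le κ\sqrt{θ^{\mathsf T}Σθ}\quad\text{for all }θ,i,\qquad\operatorname{tr}(AΣA^{\mathsf T})\le q^2ρ^2.$$

Thus $Σ$ is positive definite, and $θ=Σ^{-1}e_i$ gives $(Σ^{-1})_{ii}\le κ^2$. The sum of the singular values of $A$ is therefore at most

$$\|AΣ^{1/2}\|_F\,\|Σ^{-1/2}\|_F\le q^2ρκ.$$

On the other hand, $A$ is the Kronecker square of the $q\times q$ triangular matrix of ones. The latter has singular values $1/\big(2\sin\frac{(2j-1)π}{4q+2}\big)\ge q/(πj)$ for $j\in[q]$; see [20]. Hence $q^2ρκ\ge(q\ln q/π)^2$. □

For fixed ε, the best possible $ρ$ therefore has order between $\log^2n$ and $\log^{3.5}n$.

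## 5 Publishing Median-Histograms with Data-Independent Noise

The perturbation $y-x$ in ChartFirst depends on $x$. This section shows that such dependence is necessary, and determines what can be achieved without it when ε is fixed.

### 5.1 Lower Bound

Call a mechanism $M$ *updatable* if there is a randomized map $U$ such that $U(M(x),x')$ has the same distribution as $M(x+x')$ for all $x,x'\in\mathbb N^n$. Every release $(A,Ax+Z)$ is updatable, provided that the joint distribution of the matrix $A$ and the noise $Z$ does not depend on $x$. This covers LM, the noisy measurements of [12, 26], and randomized linear sketches.

**Lemma 4** *Let $σ$ be a uniform sign. Suppose that the distributions of $Y$ given $σ=1$ and given $σ=-1$ satisfy the $(1,δ')$-DP inequality in both directions, with $δ'\le0.02$. Then $\mathbb E\big[\mathbb E[σ\mid Y]^2\big]\le1/4$.*

*Proof* Let $p_\pm$ be the two densities. Put $b=\mathbb E[σ\mid Y]=(p_+-p_-)/(p_++p_-)$ and $κ=(e-1)/(e+1)$. Then

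$$\mathbb E(|b|-κ)_+=\frac{1-κ}2\int\big((p_+-ep_-)_++(p_--ep_+)_+\big)\le(1-κ)δ'.$$

Since $b^2\le κ^2+(1+κ)(|b|-κ)_+$, we obtain $\mathbb Eb^2\le κ^2+δ'<1/4$. □

**Theorem 5** *Let $ε\le1/2$, $δ\le ε/100$ and $3k\mid n$. Let $M$ be updatable and $(ε,δ)$-DP. Every procedure that computes a $k$-bin histogram from $M(x)$ has, on some input, expected excess SAE at least $\sqrt{nk}/(200ε)$.*

*Proof* Let $\ell=n/(3k)$, $s=\lfloor1/(2ε)\rfloor\ge1/(4ε)$ and $K=5sn$. Divide $[n]$ into $k$ consecutive blocks of $\ell$ triples. For triple $i$ of block $j$, draw independent uniform bits $u_{ji},v_{ji}$. On that triple, set

$$x^u=s(u_{ji},\,1-u_{ji},\,0),\qquad x^v=jK(1,1,1)+s(v_{ji},\,1-v_{ji},\,2).$$

The input is $x=x^u+x^v$. Put $σ=2u-1$, $τ=2v-1$ and $P_j=\sum_iσ_{ji}τ_{ji}$.

We first relate the excess to the $P_j$. After removing the offset $jK$ and dividing by $s$, a triple is $(1,1,2)$ if $σ_{ji}τ_{ji}=-1$, and a permutation of $(0,2,2)$ otherwise. Suppose that the bins are the blocks, with heights $jK+sc_j$. Clipping $c_j$ to $[1,2]$ does not increase the SAE. On that interval, the two kinds of triple cost $sc_j$ and $s(4-c_j)$, respectively. Write the clipped value as $(3+g_j)/2$ with $|g_j|\le1$. Block $j$ then costs $-sg_jP_j/2$ plus a term independent of $g_j$. Consequently,

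$$\text{excess}\ \ge\ \frac s2\sum_j\big(|P_j|-g_jP_j\big).\tag{4}$$

If the bins are not the blocks, some bin meets two blocks. The SAE is then at least $K-2s$, while the optimum is at most $2sn$. In this case (4) holds with all $g_j=0$.

Next we bound $\mathbb E[g_jP_j]$. Let $Y=M(x^u)$. Since $M$ is updatable, we may generate the histogram from $U(Y,x^v)$. Then $g_j$ is a function of $Y$, $τ$ and independent randomness, and $τ$ is independent of $(σ,Y)$. Fix $j$, and put

$$A_i=\mathbb E[τ_{ji}g_j\mid Y],\qquad B_i=\mathbb E[σ_{ji}\mid Y].$$

Given $Y$, the $τ_{ji}$ are orthonormal, so Bessel's inequality gives $\sum_iA_i^2\le1$.

Flipping $σ_{ji}$ moves $x^u$ by $2s$ in $\ell_1$, and $2sε\le1$. By group privacy and averaging over the other bits, Lemma 4 applies with $δ'\le(e-1)δ/ε\le0.02$. So $\mathbb EB_i^2\le1/4$. Given $Y$, the pair $(τ,g_j)$ is independent of $σ$. The Cauchy–Schwarz inequality now yields

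$$\mathbb E[g_jP_j]=\sum_i\mathbb E[A_iB_i]\le\sqrt\ell/2.$$

Finally, $P_j$ is a sum of $\ell$ independent uniform signs. By Hölder's inequality, $\mathbb E|P_j|\ge(\mathbb EP_j^2)^{3/2}/(\mathbb EP_j^4)^{1/2}\ge\sqrt{\ell/3}$. The expectation of (4) is therefore at least

$$\frac1{8ε}\sqrt{\frac{nk}3}\Big(\frac1{\sqrt3}-\frac12\Big)\ge\frac{\sqrt{nk}}{200ε}.\qquad□$$

### 5.2 A Matching Version of NoiseFirst

For fixed ε, Theorem 5 is matched by correcting the cost function of Median-NoiseFirst. Publish $\tilde x_i=x_i+Z_i$ with independent $Z_i\sim\mathrm{Geo}(ε)$. For an integer $c$, let

$$f_i(c)=|\tilde x_i-c|-2γ\,\mathbf 1\{\tilde x_i=c\},\qquad γ=\frac{e^{-ε}}{(1-e^{-ε})^2}.$$

Hillebrand et al. [13, Theorem 1] show that, whenever $F(\tilde x_i)$ is integrable, subtracting $γ$ times the central second difference of $F$ at $\tilde x_i$ gives an unbiased estimate of $F(x_i)$. Hence $\mathbb Ef_i(c)=|x_i-c|$.

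Let $\hat h$ minimize $\sum_if_i(h_i)$ over $k$-bin histograms with integer heights. The best height of a bin is one of its noisy counts, so dynamic programming finds $\hat h$.

**Theorem 6** *For every $x$ and $k$, the expected excess SAE of $\hat h$ is $O(\sqrt{nk}/ε^2)$.*

*Proof* Let $G_i(c)=f_i(c)-|x_i-c|+Z_i$. These are independent random functions with mean zero. Some optimal histogram of $x$ has integer heights, so the excess is at most $2\sup_h|\sum_iG_i(h_i)|$. By symmetrization, its expectation is at most

$$4\,\mathbb E\sup_h\Big|\sum_iξ_iG_i(h_i)\Big|,\tag{5}$$

where the $ξ_i$ are independent uniform signs.

The function $G_i$ vanishes for large $c$, and its total variation $ν_i$ is at most $2|Z_i|+4γ$. Thus $G_i(c)=\sum_ta_{it}\mathbf 1\{c\le t\}$ with $\sum_t|a_{it}|=ν_i$. Given $Z$, draw independent thresholds $t_i$ with probabilities $|a_{it}|/ν_i$. Apply Jensen's inequality, and absorb the signs of the $a_{it_i}$ into the $ξ_i$. This bounds (5) by

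$$4\,\mathbb E\sup_h\Big|\sum_iξ_iν_i\mathbf 1\{h_i\le t_i\}\Big|.$$

For fixed thresholds, the sets $\{i:h_i\le t_i\}$ have VC dimension less than $10k$. Indeed, the bins split $10k$ given indices into $k$ consecutive, possibly empty groups in at most $\binom{11k}k\le(11e)^k$ ways. A group of $d$ indices admits at most $d+1$ subsets, and the product of these numbers is at most $11^k$. The total is at most $(121e)^k<2^{10k}$.

For a set family of VC dimension at most $d$, Dudley's entropy integral and covering bound [25, Ch. 8], applied to the measure proportional to $ν_i^2$, give

$$\mathbb E_ξ\sup_S\Big|\sum_{i\in S}ξ_iν_i\Big|=O\Big(\sqrt{d\textstyle\sum_iν_i^2}\Big).$$

Since $\mathbb Eν_i^2=O(ε^{-4})$, the theorem follows. □

## 6 Related Work

The work closest to ours is that of Xu et al. [27], who introduce the two orders of computation and study mean- and median-histograms. Their accuracy bounds for StructureFirst involve an upper bound on the counts. Li et al. [17] select a partition for one penalized $\ell_1$ cost, with a proved excess of $O(n\log n/ε)$. For a single $k$, the exponential mechanism [22] over all partitions selects bins with excess $O(k\log(en/k)/ε)$. For SAE this is better than Corollary 1 by logarithmic factors. However, it must be rerun for each $k$ and each norm, and its bound grows with $k$ rather than $φ(k)$.

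Another line of work publishes the multiset of counts. Hay et al. [12] perturb the sorted sequence, and Kuo et al. [16] release count-of-counts histograms over a fixed hierarchy of regions. Both exploit the fact that one record changes one cell of the sorted chart, and Line 2 of ChartFirst uses the unsorted form of this observation. Kohli and Laskowski [15] observe that independent noise biases the distribution of counts in a table, and design mechanisms that preserve a target distribution. Theorem 2(a) controls that distribution on every interval at once.

Braverman et al. [4] give one $(ε,δ)$-DP release that multiplicatively approximates the symmetric norms of a frequency vector. Their guarantee depends on the concentration of the norm, and restricts the accuracy and privacy parameters. The special case $h=0$ of Theorem 2 gives all symmetric norms under pure DP, with additive error $O(L^{7/2}/ε)$ and no multiplicative loss. Their algorithm runs in small space on a stream, which ours does not. Our bound cannot be obtained by estimating the sorted counts in $\ell_1$. For $N$ records and fixed ε, that task has worst-case error $Θ(\sqrt N)$ [19, 24].

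Several of our tools are standard. Dyadic measurements of rectangles appear in [5, 26], and Dwork et al. [7] shrink a large domain privately before taking them. Barak et al. [2] obtain consistent tables by linear programming and rounding. A rounding theorem close to Lemma 2 is [1, Theorem 1.6]. The debiasing in Section 5.2 is due to Ghazi et al. [9] and Hillebrand et al. [13]. Theorem 5 builds on the $\sqrt n$ barriers for two-party inner products [21] and pan-private estimation [23]. Those barriers concern estimating a number, whereas Theorem 5 applies to the choice of a histogram.

## 7 Conclusion

Perturbing the counts before choosing the bins costs at most a polylogarithmic factor in worst-case excess error, simultaneously for all symmetric norms and all $3\le k\le n/4$, provided that the perturbation may depend on the data. With data-independent additive noise, the best worst-case excess SAE is $Θ(\sqrt{nk})$, for fixed $ε\le1/2$ and $3k\mid n$.

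Two questions remain open. The exact logarithmic exponent for preserving SAE lies between 2 and 3.5. Also, our results are theoretical and the linear program is large, so a near-linear-time construction would be needed for use on large domains.
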